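# When does the top eigenpair of large Euclidean random matrices determine an analytic density? Two sharp dimension thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

For points drawn independently from a density $P$ on $\mathbb R^d$, the largest eigenvalue of a large Euclidean random matrix and the distribution of its top eigenvector's components are described by a Fredholm operator. Casaburi and Vivo observed that, with the quadratic distance kernel, the eigenvalue sees only four moments of $P$. Here we ask how much more can be learnt by varying the kernel. We allow all positive, square-integrable, rotation-invariant kernels and consider real-analytic densities in dimension $d\ge2$. We prove that the limiting largest eigenvalues determine every such density, up to an orthogonal map, if and only if $d\le3$. Together with the limiting distributions of the eigenvector components, they do so if and only if $d\le5$. The counterexamples are explicit log-concave densities with quartic potentials, and they apply in particular to distance kernels. We also show that the uniform distributions on a cylinder and on a double cone in $\mathbb R^4$ have the same limiting largest eigenvalue for every kernel in this class.

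## I. Introduction

Euclidean random matrices turn a random configuration of points into a spectrum, and are a standard model of disordered media [1]. Their entries are $X_{ij}=f(x_i,x_j)/N$, with $x_1,\dots,x_N$ drawn independently from a density $P$. For a square-integrable kernel $f$, and with the diagonal removed, their eigenvalues converge to those of an integral operator [2]. Casaburi and Vivo [3] used the replica method to express two observables through this operator: the largest eigenvalue and the distribution $T(u)$ of the top eigenvector's components. They have since treated spiked kernels [4].

One finding of [3] is a loss of information. For $f=|x-y|^2$ the largest eigenvalue depends only on moments of order at most four, and the authors exhibit two distributions that it cannot separate. This loss comes from the finite rank of that kernel. It is therefore natural to expect that other kernels, or the eigenvector, would recover the missing information.

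Related inverse problems have mostly concerned weaker data or finite sets. The law of the distance between two random points, which is the first-order term of the largest eigenvalue around a constant kernel, determines generic finite configurations [5]. It does not determine convex polygons [6] or plane curves [7]. Isospectral examples for a single kernel appear in [8]. Among finite sets, the Weisfeiler–Leman colour refinement test is complete in the plane [9] and incomplete in $\mathbb R^3$ [10]. The finite sets of [10] consequently share their Perron eigenvalue and eigenvector components for all positive distance kernels. For distributions with a density we know of no earlier pair, in any dimension, that all these kernels fail to separate.

In this work we settle the question for analytic densities and rotation-invariant kernels. The largest eigenvalue identifies the density in dimensions two and three, and can fail to do so from dimension four onwards. The eigenvector restores uniqueness in dimensions four and five. From dimension six onwards both observables together can fail.

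Several ingredients come from geometry. The four-dimensional example adapts the mechanism behind the square and triangle that are isospectral under mixed Dirichlet–Neumann conditions [11, 12]. The six-dimensional example uses Cartan's isoparametric quartic [13]. Its orbit space has a reflection that does not lift to $\mathbb R^6$ [14, Remark 2], and symmetries of this kind are known to preserve invariant Laplace spectra when they preserve mean curvature [15]. The uniqueness proofs borrow the viewpoint of Laplacian algebras [16], a focal-point argument in the spirit of [17], and the local analysis of one-dimensional metric foliations [18]. Our contribution is to extract these structures from the top eigenpair and to locate both thresholds.

Section II treats the eigenvalue and Section III the eigenvector. Section IV constructs the counterexamples, and Section V discusses what remains open. Appendices A and B contain the two longer geometric arguments.

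## II. Largest eigenvalue

Let $d\ge2$. A symmetric Borel kernel is *invariant* if it is a function of $|x|$, $|y|$ and $x\cdot y$. Every distance kernel is invariant. A kernel is *admissible* for $P$ if it belongs to $L^2(P\otimes P)$ and is positive $P\otimes P$-almost everywhere. Write $\langle\cdot\rangle$ for the average under $P$, and set

$$
(T_f\psi)(x)=\int f(x,y)\psi(y)P(y)\,dy .
$$

For admissible $f$, Jentzsch's theorem [19] says that $\lambda_P(f)=\|T_f\|$ is a simple eigenvalue with a positive eigenfunction $\psi$, and that all other eigenvalues have smaller modulus. Normalise $\langle\psi^2\rangle=1$, and let $\tau_P(f)$ be the law of $\psi(x)$ for $x\sim P$. The quantities $\lambda_P(f)$ and $\tau_P(f)$ are the large-$N$ expressions for $\langle\lambda_{\max}\rangle$ and $T(u)$ in [3]. We work with them directly and use no replica argument.

**Theorem 1.**

*(a) Let $d\in\{2,3\}$ and let $P,P'$ be real-analytic probability densities on $\mathbb R^d$. If $\lambda_P(f)=\lambda_{P'}(f)$ for all bounded, continuous, positive invariant kernels, then $P'=P\circ O$ for some $O\in O(d)$.*

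*(b) For every $d\ge4$ there are real-analytic log-concave densities $P,P'$, not related by any rigid motion, such that $\lambda_P(f)=\lambda_{P'}(f)$ for every invariant kernel admissible for both.*

Part (b) is proved in Section IV. For the rest of this section $P$ and $P'$ satisfy the hypotheses of (a), with $d\ge2$ arbitrary until the last step.

### A. Integrals along paths

Put $n=d-1$, $S=S^n$ and $p_r(\omega)=P(r\omega)$ for $r>0$. A *zonal operator* is an integral operator on $S$ with a continuous kernel $\zeta(\omega\cdot\omega')$. A *leg* is a function

$$
\phi=K_1p_{r_1}K_2p_{r_2}\cdots K_lp_{r_l},\qquad l\ge1,
$$

where each $K_i$ is zonal and acts on everything to its right. A prime denotes the same object built from $P'$.

**Lemma 1.** *For every $r_0>0$, we have $\int_Sp_{r_0}\phi=\int_Sp'_{r_0}\phi'$ when $\phi$ is a leg or $\phi=1$.*

*Proof.* Take $f=1+\varepsilon g$, with $g$ bounded, continuous, symmetric and invariant, and $|\varepsilon|$ small. The eigenvalue $\lambda$ is close to $1$. The function $\Psi=\lambda\psi/\langle\psi\rangle$ solves $\Psi=1+sT_g\Psi$, where $s=\varepsilon/\lambda$. Hence

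$$
\Psi=\sum_{l\ge0}s^l\,T_g^l1,\qquad \langle\Psi\rangle=\lambda. \tag{1}
$$

The map $\varepsilon\mapsto s$ is the same for both densities and covers a neighbourhood of zero. Therefore $\langle T_g^l1\rangle$ is the same for both, for every $l$.

Consider the path with vertices $0,\dots,l$. Give each vertex $a$ a continuous bump $\chi_a\ge0$, with disjoint compact supports in $(0,\infty)$. Give each edge $e=ab$ a zonal kernel $\zeta_e$, and define

$$
g_e(x,y)=\big[\chi_a(|x|)\chi_b(|y|)+\chi_b(|x|)\chi_a(|y|)\big]\,\zeta_e\!\left(\frac{x\cdot y}{|x||y|}\right). \tag{2}
$$

Set $g=\sum_et_eg_e$ and extract the coefficient of $\prod_et_e$ in $\langle T_g^l1\rangle$. Since the bumps have disjoint supports, its nonzero terms correspond to walks that use each edge once. There are two such walks, and they contribute equally. The coefficient is therefore

$$
2\int\Big(\int_Sp_{r_0}K_1p_{r_1}\cdots K_lp_{r_l}\Big)\prod_a\chi_a(r_a)^{\deg a}\,r_a^{d-1}\,dr_a .
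$$

Shrinking the bumps proves the claim for distinct radii, and continuity proves it for all radii. The choice $l=1$, $\zeta=1$, $r_1=r_0$ gives $(\int p_{r_0})^2=(\int p'_{r_0})^2$, which is the case $\phi=1$. ∎

### B. Matching points of two spheres

Let $Y=S\sqcup S'$ consist of two copies of the sphere. From now on $p_r$ denotes the function on $Y$ given by $P(r\,\cdot)$ on $S$ and by $P'(r\,\cdot)$ on $S'$. Our aim is an isometry $O:S\to S'$ that preserves every $p_r$.

Let $\mathcal D$ be the real unital algebra of operators generated by the spherical Laplacian $\Delta$ and the multiplications by the $p_r$. Let $\mathcal B$ be the algebra of functions whose multiplication operators lie in $\mathcal D$. Its elements are analytic, and it contains each $p_r$. Writing $\Gamma(b,c)=\nabla b\cdot\nabla c$, the identity

$$
[[\Delta,b],c]=2\Gamma(b,c)
$$

shows that $\mathcal B$ is closed under $\Gamma$.

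The space $\mathcal D1$ contains $\mathcal B$. It is spanned by $1$ and the words $\Delta^{j_1}p_{r_1}\cdots\Delta^{j_l}p_{r_l}$ with $j_i\ge0$. Each word is a uniform limit of legs, obtained by taking $K_i=\Delta^{j_i}e^{t\Delta}$ and $t\downarrow0$. A word with $j_1\ge1$ integrates to zero on each sphere, and Lemma 1 covers those with $j_1=0$. Thus

$$
\int_Sb=\int_{S'}b\qquad(b\in\mathcal B). \tag{3}
$$

**Lemma 2.** *Let $\mathcal C$ be a unital algebra of continuous functions on $Y$. Suppose that finite positive measures $\mu$ on $S$ and $\mu'$ on $S'$ give the same integral to each element of $\mathcal C$, and that $\mu$ has full support. Then for each $x\in S$ there is $x'\in S'$ with $c(x)=c(x')$ for all $c\in\mathcal C$.*

*Proof.* Otherwise compactness gives a finite sum $c=\sum_i(c_i-c_i(x))^2\in\mathcal C$ that is bounded away from zero on $S'$. It has the same moments, and hence the same law, under $\mu$ and $\mu'$. But zero lies in the support of its law under $\mu$. ∎

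For $x,y\in Y$, write $x\sim y$ if all elements of $\mathcal B$ agree at $x$ and $y$. By (3) and Lemma 2, every class meets both spheres. Set

$$
H_x=\{\nabla b(x):b\in\mathcal B\}.
$$

If $x\sim y$, closure under $\Gamma$ shows that $\iota:\nabla b(x)\mapsto\nabla b(y)$ is a well-defined linear isometry from $H_x$ onto $H_y$.

**Lemma 3.** *Let $\mathcal C$ be a space of analytic functions on $Y$ that contains $\mathcal B$ and satisfies $\Gamma(\mathcal B,\mathcal C)\subset\mathcal C$. If all elements of $\mathcal C$ agree at $x$ and $y$, then they agree at $\exp_xv$ and $\exp_y\iota v$ for every $v\in H_x$.*

*Proof.* Write $v=\nabla b(x)$. For small $|t|$, let $b_t$ be the smooth solution of $\partial_tb_t=-\frac12\Gamma(b_t,b_t)$ with $b_0=b$. By induction, all its $t$-derivatives at $t=0$ lie in $\mathcal B$. The characteristic $\gamma(t)=\exp_xtv$ satisfies $\dot\gamma=\nabla b_t(\gamma)$. For $c\in\mathcal C$ it follows that

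$$
\frac{d^j}{dt^j}c(\gamma(t))\Big|_{t=0}=\Big[\big(\partial_t+\Gamma(b_t,\cdot)\big)^jc\Big]_{t=0}(x).
$$

The function in brackets belongs to $\mathcal C$, and the same formula holds at $y$. The two analytic functions of $t$ thus have the same Taylor series. ∎

Let $k=\max_x\dim H_x$, and call $x$ *regular* if $\dim H_x=k$. Regular points exist on both spheres. Fix one, and choose $F=(b_1,\dots,b_k)$, with $b_i\in\mathcal B$ having independent gradients at $x$.

Near any $y\sim x$ the gradients $\nabla b_i$ span $H$, so every $b\in\mathcal B$ has the form $\bar b\circ F$. The map $v\mapsto F(\exp_yv)$ is a local diffeomorphism on $H_y$. Lemma 3, with $\mathcal C=\mathcal B$, then shows that the germ of $\bar b$ at $F(x)$ does not depend on $y$. This has two consequences.

- The class of $x$ is a compact submanifold with normal spaces $H_y$. We call its connected components *leaves*, and the normal fields $\nabla b$ along a leaf *basic*.
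- Near each $y\sim x$, the map $F$ is a Riemannian submersion onto a neighbourhood $V$ of $F(x)$. The inverse metric on $V$ is $\overline{\Gamma(b_i,b_j)}$, and is the same for every $y$.

**Lemma 4.** *On each leaf, the shape operator $A_\xi$ of a basic field $\xi$ has constant eigenvalues.*

The proof is in Appendix A.

### C. Proof of Theorem 1(a)

Take regular points $x\in S$ and $x'\in S'$ with $x\sim x'$. If $k=0$, every $p_r$ is constant on $Y$ and there is nothing to prove. If $k=n$, let $O:S\to S'$ be the isometry with $Ox=x'$ and differential $\iota$. Lemma 3 gives $b\circ O=b$ for all $b\in\mathcal B$. These two cases are valid in every dimension, and they settle $d=2$.

It remains to treat $n=2$, $k=1$. By Lemma 4, the leaves through $x$ and $x'$ are circles. By Lemma 3, each $b\in\mathcal B$ depends only on the polar angle $\theta$ measured from the centre of the circle. Write $b=G_b(\theta)$ on $S$ and $b=G_b'(\theta)$ on $S'$, with both functions even and $2\pi$-periodic. Lemma 3 also gives

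$$
G'_b(\theta)=G_b(\theta+\delta)
$$

for a constant $\delta$ independent of $b$.

Let $C\subset\mathbb R/2\pi\mathbb Z$ be the finite group of common periods of the $G_b$. Let $W$ be the group generated by $C$ and $\theta\mapsto-\theta$. All but finitely many angles are regular. By Lemma 3, the class of a regular angle is exactly its $W$-orbit. The Stone–Weierstrass theorem therefore shows that the $G_b$ uniformly approximate every continuous $W$-invariant function that vanishes at the non-regular angles.

Equation (3) reads

$$
\int_0^{2\pi}G_b(\theta)\big(|\sin\theta|-|\sin(\theta-\delta)|\big)\,d\theta=0 .
$$

Averaging over $W$ and using this approximation, we obtain

$$
\sum_{w\in W}|\sin(w\theta)|=\sum_{w\in W}|\sin(w\theta-\delta)| .
$$

The left side has corners only on $\pi\mathbb Z+C$. The right side has a corner at $\delta$, since the jumps of the derivatives of its terms are all positive and cannot cancel. Hence $\delta\in\pi\mathbb Z+C$. Either $G_b'(\theta)=G_b(\theta)$ for all $b$, or $G_b'(\theta)=G_b(\pi-\theta)$ for all $b$. An isometry that sends the appropriate pole of $S$ to the pole of $S'$ preserves every $p_r$. ∎

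## III. Distribution of the top eigenvector's components

We now add the second observable.

**Theorem 2.**

*(a) Let $d\in\{4,5\}$ and let $P,P'$ be real-analytic probability densities on $\mathbb R^d$. If $\lambda_P(f)=\lambda_{P'}(f)$ and $\tau_P(f)=\tau_{P'}(f)$ for all bounded, continuous, positive invariant kernels, then $P'=P\circ O$ for some $O\in O(d)$.*

*(b) For every $d\ge6$ there are real-analytic log-concave densities, not related by any rigid motion, for which both equalities hold for every invariant kernel admissible for both.*

Part (b) is again proved in Section IV. Assume the hypotheses of (a), and keep the notation of Section II.

**Lemma 5.** *The identity of Lemma 1 holds for every finite product of legs.*

*Proof.* The law of $\Psi=\lambda\psi/\langle\psi\rangle$ is the same for both densities. Expanding $\langle\Psi^m\rangle$ by (1), we find that

$$
\sum_{l_1+\dots+l_m=l}\Big\langle\prod_{i=1}^mT_g^{l_i}1\Big\rangle \tag{4}
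$$

is the same for both.

For $m\ge3$, take a tree with $l$ edges formed by joining $m$ nonempty paths at a root. Define $g_e$ by (2) and extract the coefficient of $\prod_et_e$ in (4). Its terms correspond to $m$ walks, possibly empty, that start at a common vertex and together use each edge once.

The common vertex must be the root, since otherwise the walks would cover only a path. The walks are then the $m$ branches, in one of $m!$ orders that contribute equally. Shrinking the bumps gives the identity for a product of $m$ legs. A product of two legs is a single path, because zonal operators are self-adjoint, so it is covered by Lemma 1. ∎

Let $\mathcal E$ be the algebra of functions generated by $\mathcal D1$. It contains $\mathcal B$ and $\Delta\mathcal B$. For $b\in\mathcal B$ and $\phi\in\mathcal D1$,

$$
2\Gamma(b,\phi)=[\Delta,b]\phi-\phi\,\Delta b\in\mathcal E .
$$

The Leibniz rule then gives $\Gamma(\mathcal B,\mathcal E)\subset\mathcal E$, so Lemma 3 applies to $\mathcal E$.

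Choose $r$ such that $p_r$ is not identically zero on $S$. By analyticity, the measure $p_r\,d\omega$ has full support on $S$. Lemma 5 gives $\int_Sp_r\phi=\int_{S'}p_r\phi$ for all $\phi\in\mathcal E$. By Lemma 2 we can choose regular points $x\in S$ and $x'\in S'$ at which all elements of $\mathcal E$ agree.

This additional matching determines the mean curvature of the leaves. Let $\mathbf h$ be the trace of the second fundamental form of the fibres of $F$. Splitting the Hessian into horizontal and vertical parts gives

$$
\Delta b=(\Delta_V\bar b)\circ F-\mathbf h\cdot\nabla b . \tag{5}
$$

By Lemma 4, $\mathbf h\cdot\nabla b$ is constant on the fibres near $x$. Thus $\mathbf h$ is dual to the pull-back of a one-form $\kappa$ on $V$. In the same way $x'$ defines a one-form $\kappa'$.

For small $v\in H_x$, the points $\exp_xv$ and $\exp_{x'}\iota v$ have the same values of $F$ and of every $\Delta b$, by Lemma 3. Equation (5) therefore yields, after shrinking $V$,

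$$
\kappa=\kappa'. \tag{6}
$$

**Lemma 6.** *If $n\in\{3,4\}$, $0<k<n$ and (6) holds, there is an isometry $O:S\to S'$ with $b\circ O=b$ for all $b\in\mathcal B$.*

We prove this in Appendix B. The cases $k=0$ and $k=n$ were treated in Section II C, so Theorem 2(a) follows. ∎

## IV. Distributions with matching spectral data

### A. Two quartics

For $z=(z_1,z')\in\mathbb R\times\mathbb R^3$ and for $z=(u,v)\in\mathbb R^3\times\mathbb R^3$, respectively, define

$$
Q_4(z)=z_1^4-6z_1^2|z'|^2+|z'|^4,\qquad Q_6(z)=8|u\times v|^2-|z|^4 .
$$

For $D\in\{4,6\}$, let $q$ be the restriction of $Q_D$ to $S^{D-1}$, which we equip with its uniform probability measure $\sigma$. In both cases $|q|\le1$. We claim that there is an orthonormal family $(e_j)$ of spherical harmonics with

$$
e_0=1,\qquad qe_j\in\operatorname{span}(e_{j-1},e_{j+1}). \tag{7}
$$

For $D=4$, write $z_1=\cos\theta$, so that $q=\cos4\theta$. The functions

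$$
e_j=\frac{\sin((4j+1)\theta)}{\sin\theta},\qquad j\in\mathbb Z,
$$

are normalised zonal harmonics of the distinct degrees $|4j+1|-1$. They satisfy $qe_j=\frac12(e_{j-1}+e_{j+1})$.

For $D=6$, the function $R=|u\times v|^2$ satisfies $\Delta R=4|z|^2$ and $|\nabla R|^2=4|z|^2R$ in $\mathbb R^6$. Hence $Q_6$ is harmonic and $|\nabla Q_6|^2=16|z|^6$. On $S^5$ this gives $\Delta q=-32q$ and $|\nabla q|^2=16(1-q^2)$, so

$$
\Delta\,g(q)=16\big[(1-q^2)g''(q)-2q\,g'(q)\big].
$$

If $L_j$ is the $j$th Legendre polynomial, $L_j(q)$ is therefore a spherical harmonic of degree $4j$. It has mean zero for $j\ge1$, which shows that $q$ is uniformly distributed on $[-1,1]$. The functions $e_j=\sqrt{2j+1}\,L_j(q)$, for $j\ge0$ and with $e_{-1}=0$, satisfy (7).

**Proposition 7.** *Let $D\in\{4,6\}$ and $d\ge D$, and write $x=(z,w)\in\mathbb R^D\times\mathbb R^{d-D}$. For a bounded Borel function $h\ge0$, put*

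$$
P_\pm(z,w)=h\big(|z|,w,\pm q(z/|z|)\big).
$$

*If $P_+$ is a probability density, so is $P_-$, and $\lambda_{P_+}(f)=\lambda_{P_-}(f)$ for every invariant kernel admissible for both. If $D=6$, then also $\tau_{P_+}(f)=\tau_{P_-}(f)$.*

*Proof.* On the closed span $E$ of the $e_j$, define a unitary operator by $Ue_j=(-1)^je_j$. By (7), $E$ is invariant under multiplication by $q$, and $Uq=-qU$. The functional calculus gives $Ug(q)=g(-q)U$ for every bounded Borel function $g$. Moreover $U1=1$. By the Funk–Hecke theorem, an operator with a bounded zonal kernel acts diagonally on the $e_j$, so it commutes with $U$.

Suppose first that $f$ is bounded. Write $\eta=(|z|,w)$, $h_\eta=h(\eta,\cdot)$ and $dx=d\nu(\eta)\,d\sigma$. For fixed $\eta,\eta'$, the kernel $f$ defines an operator $K_{\eta\eta'}$ with a zonal kernel on $S^{D-1}$. Under $P_\pm$,

$$
\langle T_f^l1\rangle=\int\Big(1,\;h_{\eta_0}(\pm q)K_{\eta_0\eta_1}h_{\eta_1}(\pm q)\cdots K_{\eta_{l-1}\eta_l}h_{\eta_l}(\pm q)1\Big)_{L^2(\sigma)}\prod_id\nu(\eta_i).
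$$

Conjugation by $U$ shows that the integrand does not depend on the sign. The case $l=0$ gives the normalisation. Since $\langle\psi\rangle>0$, we have $\lambda=\lim_l\langle T_f^{2l}1\rangle^{1/2l}$, and the eigenvalues agree.

For $D=6$, the space $E$ consists of all square-integrable functions of $q$, and $U$ is the substitution $q\mapsto-q$. Thus $T_f^l1=\phi_l(\eta,\pm q)$ under $P_\pm$, with the same function $\phi_l$ for both signs. The pair $(\eta,\pm q)$ has law $\frac12h(\eta,t)\,d\nu(\eta)\,dt$ under $P_\pm$, again for both signs. The normalised iterates $T_f^l1/\|T_f^l1\|$ therefore have the same law. They converge in $L^2$ to $\psi$, so the laws $\tau$ agree.

For unbounded $f$, apply this to $\min(f,M)$ and let $M\to\infty$. The operators converge in Hilbert–Schmidt norm, so the simple top eigenvalue and its positive normalised eigenfunction converge. ∎

### B. Analytic log-concave densities

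For $0<\varepsilon<1$, take

$$
P_\pm(z,w)\propto\exp\big(-|z|^4\pm\varepsilon Q_D(z)-|w|^2\big). \tag{8}
$$

These densities are analytic and satisfy the hypotheses of Proposition 7. They are log-concave for small $\varepsilon$, because the Hessian of $|z|^4$ is at least $4|z|^2I$ and that of $Q_D$ is $O(|z|^2)$.

Both have mean zero, so a rigid motion relating them must be orthogonal. Comparing the quadratic terms in (8) shows that it preserves $\mathbb R^D\times\{0\}$. Comparing the quartic terms shows that it changes the sign of $Q_D$. It would then map $\{q=1\}$ onto $\{q=-1\}$, which is impossible in both cases.

- For $D=4$, the first set is $\theta\in\{0,\pi/2,\pi\}$ and has three components. The second is $\theta\in\{\pi/4,3\pi/4\}$ and has two.
- For $D=6$, the cone over $\{q=-1\}$ is $\{u\times v=0\}$, which contains the three-dimensional subspace $v=0$. The cone over $\{q=1\}$ is $\{|u|=|v|,\ u\cdot v=0\}$. A three-dimensional subspace of it would be the graph of a $3\times3$ matrix that is both orthogonal and antisymmetric, and no such matrix exists.

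This proves Theorems 1(b) and 2(b). ∎

### C. A cylinder and a double cone

In $\mathbb R^4$, let $h(r,t)$ be proportional to the indicator of $r\cos(\frac14\arccos t)\le1$. Then $P_+$ and $P_-$ are uniform on

$$
\{|z_1|\le1,\ |z'|\le1\}\qquad\text{and}\qquad\{|z_1|+|z'|\le\sqrt2\}.
$$

These bodies arise by rotating one square about a mid-line and about a diagonal. By Proposition 7, they have the same largest eigenvalue for every admissible invariant kernel.

As a direct check, both have volume $8\pi/3$, and both have $\langle|x|^2\rangle=14/15$ and $\langle|x|^4\rangle=36/35$. For the quadratic distance kernel, the equations of [3] give $\lambda=14/15+6/\sqrt{35}$ in each case. Yet their covariance matrices are

$$
\operatorname{diag}\big(\tfrac13,\tfrac15,\tfrac15,\tfrac15\big)\qquad\text{and}\qquad\operatorname{diag}\big(\tfrac2{15},\tfrac4{15},\tfrac4{15},\tfrac4{15}\big).
$$

Unlike the pair in [3], these distributions already differ in their second moments.

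## V. Conclusion

We have determined when the two limiting observables of [3], taken over all admissible rotation-invariant kernels, identify an analytic density in dimension $d\ge2$. The eigenvalue always suffices precisely for $d\le3$, and the eigenvalue together with the component distribution precisely for $d\le5$. In particular, the eigenvector carries strictly more information: by Theorem 2(a), it separates the pair (8) with $D=4$ in dimensions four and five.

The counterexamples hold for all admissible distance kernels. The uniqueness proofs, however, use the dependence of the kernel on $|x|$ and $|y|$ to label the vertices of a path, and they use analyticity. We have not proved uniqueness for distance kernels alone, or for densities that are merely smooth. The counterexamples concern positive kernels and the limit $N\to\infty$. They make no claim about finite-$N$ laws or about the rest of the spectrum.

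## Appendix A: Constant principal curvatures

We prove Lemma 4, with the convention $A_\xi u=-(\nabla_u\xi)^{\top}$. Let $L$ be a leaf and let $\xi_1=\xi,\xi_2,\dots,\xi_k$ be an orthonormal basic frame. For $y\in L$, put $\gamma_y(t)=\exp_yt\xi$, and let $\xi_j(t)$ denote parallel transport along $\gamma_y$. Define

$$
M_{ij}(t)=\nabla b_i(\gamma_y(t))\cdot\xi_j(t).
$$

We have

$$
M_{i1}(t)=\frac d{dt}b_i(\gamma_y(t)),\qquad \sin t\;M_{ij}(t)=\partial_s\,b_i\big(\exp_yt(\xi+s\xi_j)\big)\big|_{s=0}\quad(j\ge2).
$$

By Lemma 3, $M(t)$ is therefore independent of $y$. It is analytic on $\mathbb R$ and invertible at $t=0$, so $\det M$ has finitely many zeros in $(0,\pi)$. We show that every eigenvalue of $A_\xi$ is the cotangent of one of these zeros. The lemma then follows from continuity and the connectedness of $L$.

Suppose instead that $A_\xi u=(\cot t_0)u$ at $y$, with $u\ne0$, $t_0\in(0,\pi)$ and $\det M(t_0)\ne0$. Moving $y$ in the direction $u$ gives a Jacobi field $J$ along $\gamma_y$ with

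$$
J(0)=u,\qquad J'(0)=-(\cot t_0)u+\eta,
$$

where $\eta\in H_y$ is orthogonal to $\xi$. On the unit sphere it follows that $J(t_0)=\sin t_0\,\eta(t_0)$. Since $b_i(\gamma_y(t_0))$ is independent of $y$, this vector is orthogonal to every $\nabla b_i$. The invertibility of $M(t_0)$ forces $\eta=0$, so $J(t_0)=0$.

A geodesic that starts horizontally in a Riemannian submersion stays horizontal. Hence $\dot\gamma_y\wedge\nabla b_1\wedge\dots\wedge\nabla b_k$ vanishes for small $t$, and for all $t$ by analyticity. The gradients are independent at $\gamma_y(t_0)$, so

$$
\dot\gamma_y(t_0)=\sum_ia_i\nabla b_i(\gamma_y(t_0)).
$$

The coefficients solve $M_{j1}(t_0)=\sum_ia_i\Gamma(b_i,b_j)(\gamma_y(t_0))$, and are thus independent of $y$. Differentiating in the direction $u$ gives

$$
J'(t_0)=\sum_ia_i\nabla_{J(t_0)}\nabla b_i=0 .
$$

Then $J\equiv0$, which contradicts $u\ne0$. ∎

## Appendix B: Leaves in $S^3$ and $S^4$

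We prove Lemma 6. Let $L,L'$ be the leaves through $x,x'$. By analyticity it suffices to obtain $b\circ O=b$ on an open set. We use the Gauss, Codazzi and Ricci equations and the fundamental theorem of submanifolds [20]. We also use O'Neill's formula [21], which here states that the sectional curvature of $V$ is

$$
K_V(X_1,X_2)=1+\tfrac34\big|[X_1,X_2]^{\rm vert}\big|^2 \tag{9}
$$

for orthonormal horizontal lifts $X_1,X_2$. The three cases below exhaust $0<k<n\le4$ for $n\geq 3$.

### 1. One-dimensional leaves

Near $x$, let $\vartheta$ be the unit one-form along the fibres of $F$. Omitting pull-backs from the notation,

$$
d\vartheta=\vartheta\wedge\kappa+\Omega,
$$

where $\Omega$ is horizontal and $\Omega(X_1,X_2)=-\vartheta([X_1,X_2])$. By (9), $\Omega(X_1,X_2)^2$ is determined by the metric on $V$. Continuity along the fibres shows that $\Omega$ descends to $V$.

The corresponding form $\Omega'$ has the same squared values. By analyticity, $\Omega'=\Omega$ or $\Omega'=-\Omega$ throughout $V$. Reversing $\vartheta'$ if necessary, we may assume $\Omega'=\Omega$.

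The part of $d^2\vartheta=0$ that contains $\vartheta$ gives $d\kappa=0$. Locally $\kappa=d\varphi$, and $d(e^\varphi\vartheta)=e^\varphi\Omega$. This closed form on $V$ is locally $d\alpha$, so $e^\varphi\vartheta=\alpha+ds$ for some function $s$. In the coordinates $(F,s)$, the metric of the sphere is

$$
g_V+e^{-2\varphi}(\alpha+ds)^2 .
$$

By (6), the same expression holds near $x'$. We obtain a local isometry that preserves $F$, and hence every $b\in\mathcal B$. It extends to the required isometry of the spheres.

### 2. Hypersurfaces

We first record a fact valid for any $k$. Suppose that the basic fields are parallel in the normal bundles of $L$ and $L'$. Let $\xi$ be a unit basic field with principal curvatures $c_i$, and let $\gamma(t)=\exp_xt\xi$. The map $y\mapsto\exp_yt\xi$ scales the principal directions by $\cos t-c_i\sin t$. The first variation of volume gives

$$
\frac d{dt}\log\prod_i(\cos t-c_i\sin t)=-\kappa\Big(\frac d{dt}F(\gamma(t))\Big). \tag{10}
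$$

By (6) and Lemma 3, the right side is the same for $L$ and $L'$. Corresponding basic fields therefore have the same principal curvatures, with multiplicities.

If $k=1$, the unit normal is automatically parallel. Thus $L$ and $L'$ are compact connected hypersurfaces with the same constant principal curvatures.

We now use Cartan's classification [13, Chapter 3]. In $S^n$ with $n\le4$, such a hypersurface is a tube around its first focal submanifold on either chosen side. That submanifold is a point, a great subsphere, or a Veronese surface in $S^4$. The principal curvatures determine its congruence class and the radius of the tube.

Some isometry $O$ therefore maps $L$ onto $L'$ and $\xi$ to the corresponding basic field. Lemma 3 gives $b\circ O=b$ along all normal geodesics, which cover the sphere.

### 3. Surfaces in $S^4$

Let $\xi_1,\xi_2$ be an orthonormal basic frame on $L$. Its existence shows that $L$ is orientable. The normal connection form is

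$$
\beta(u)=\nabla_u\xi_1\cdot\xi_2=-\tfrac12\,u\cdot[\xi_1,\xi_2],
$$

where the frame is extended by horizontal lifts. By (9), $|\beta|$ is constant on $L$.

Lemma 4 shows that $\operatorname{tr}A_{\xi_i}$ and $\operatorname{tr}A_{\xi_i}A_{\xi_j}$ are constant. For symmetric $2\times2$ matrices, these traces determine the determinants and the norm of the commutator. The Gauss equation then shows that $L$ has constant curvature. The Ricci equation shows that $d\beta$ is a constant multiple of the area form. This constant vanishes by Stokes' theorem, so $A_{\xi_1}$ and $A_{\xi_2}$ commute.

In a common orthonormal eigenframe $e_1,e_2$, the second fundamental form is $\mathrm{II}(e_i,e_j)=\delta_{ij}\mathbf n_i$. The unordered pair $\{\mathbf n_1,\mathbf n_2\}$ is determined by

$$
\operatorname{tr}A_\xi=(\mathbf n_1+\mathbf n_2)\cdot\xi,\qquad 2\operatorname{tr}A_\xi^2-(\operatorname{tr}A_\xi)^2=\big((\mathbf n_1-\mathbf n_2)\cdot\xi\big)^2. \tag{11}
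$$

In particular the $\mathbf n_i$ are basic. If they are distinct, the eigenframe is locally smooth, and the Codazzi equation gives

$$
\nabla^\perp_{e_2}\mathbf n_1=(\nabla_{e_1}e_1\cdot e_2)(\mathbf n_1-\mathbf n_2), \tag{12}
$$

together with the equation obtained by exchanging the indices.

Suppose that $\beta\ne0$. Then $L$ carries a nowhere-vanishing one-form, so its Euler characteristic is zero. Its constant curvature $1+\mathbf n_1\cdot\mathbf n_2$ must vanish. Hence

$$
\mathbf n_1\cdot(\mathbf n_1-\mathbf n_2)=|\mathbf n_1|^2+1>0 .
$$

Since $|\mathbf n_1|$ is constant, taking the scalar product of (12) with $\mathbf n_1$ shows that both sides of (12) vanish. As $\mathbf n_1$ is a nonzero basic field, $\beta(e_2)=0$. In the same way $\beta(e_1)=0$, which is a contradiction.

The basic fields are therefore parallel on $L$, and likewise on $L'$. By (10) and (11), the two surfaces have corresponding pairs $\{\mathbf n_1,\mathbf n_2\}$, and so the same constant curvature. Either both are umbilic, or (12) shows that both eigenframes are parallel.

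In either case, take the local isometry from $L$ to $L'$ that matches the eigenframes at $x$ and $x'$, and use $\iota$ on the normal bundles. This preserves the second fundamental form and the normal connection. By the fundamental theorem of submanifolds, it is induced by an isometry $O:S\to S'$. Lemma 3 gives $b\circ O=b$ on a neighbourhood of $x$. ∎
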